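# Learning from Partial Labels Between the Mean and the Max

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial label learning, each example comes with $k$ candidate labels, one of which is correct. The convex loss of Cour, Sapp and Taskar (2011) rewards the mean of the candidate scores, as a tractable substitute for their maximum. We determine how far the mean can be moved toward the maximum before efficient learning with statistical queries fails. We consider every average of the sorted scores with non-increasing weights, and data on which some linear model has zero hinge loss. The answer depends on one integer, the *balance number* $\rho$, which counts how many of the lowest scores it takes to match the weight of the highest. At small positive ambiguity degree, a fixed polynomial cost in the dimension, the norm and the number of labels suffices if and only if $\rho$ is bounded. Discarding the $\rho-1$ lowest scores gives the exponent $\Theta(\rho)$, at ambiguity degree below $1/\rho$. Counting the highest score $\rho$ times gives the exponent $\sqrt\rho$ up to logarithmic factors, at ambiguity degree below $1/2$. The lower bounds apply to statistical query algorithms, for large $\rho$ and sufficiently many labels and features. They hold at an ambiguity degree within a constant factor of the smallest possible. The upper bounds use convex losses with matrix-valued scores.

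**Keywords:** partial labels, convex learning, ordered weighted averages, statistical queries, bounded independence

## 1. Introduction

A learner that receives a set of candidate labels must decide how to score the set. The maximum of the candidate scores is the natural choice, since only one candidate is correct, but it leads to a non-convex loss. Cour et al. (2011) use the mean instead. Their Convex Loss for Partial Labels (CLPL) lies between the max-loss and a naive loss (their Proposition 6). A small CLPL margin loss implies a small true error whenever the ambiguity degree is bounded away from one (their Proposition 8).

This guarantee asks more of the data than ordinary separability. For CLPL to vanish, the score of the correct label must outweigh the scores of *all* the wrong candidates together. One very negative score spoils the mean, although it belongs to a label that the model correctly rejects. There are obvious remedies, such as ignoring a few of the lowest scores or mixing a little of the maximum into the mean. Each gives a tighter loss and so covers more data sets. We ask which of these stronger guarantees an efficient algorithm can meet, whatever objective it actually optimizes.

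We answer this question in the statistical query (SQ) model, which includes the usual gradient methods for expected losses. Let $k$ be the number of candidates, $L$ the number of labels, $d$ the dimension and $B$ the norm of a zero-loss linear model. Our results are as follows.

- We assign a balance number $\rho\in\{1,\dots,k\}$ to every average of the sorted scores with non-increasing weights. It is $1$ for the mean and $k$ for the maximum. For large $\rho$, with $L\ge 24k$, $d\ge L^{20}$ and $B=d$, every SQ algorithm of cost at most $d^{c\sqrt\rho/\log^{3/2}\rho}$ fails on some zero-loss distribution of ambiguity degree at most $12k/L$. Its accuracy there is at most $5k/L$.

- For every such average, we learn zero-loss distributions at cost $(dLB)^{O(\rho)}$ when the ambiguity degree is below $1/(2\rho-1)$. So CLPL's guarantee for zero-loss data can be strengthened in polynomial time, but only by a bounded amount. In particular, at small ambiguity degree, the mixture $\lambda\max+(1-\lambda)\,\mathrm{mean}$ has polynomial SQ cost exactly when $\lambda=O(1/k)$.

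- We show that both exponents are attained. Discarding low scores has exponent $\Theta(\rho)$, at ambiguity degree below $1/\rho$. Adding weight to the top score has exponent $\sqrt\rho$ up to logarithmic factors, at ambiguity degree below $1/2$.

The main construction is a $K$-wise uniform distribution on blocks of $O(K)$ bits. Among $O(K\log^3K)$ designated blocks, exactly one sums to zero, and the other sums are never large in total.

Section 2 discusses earlier work and Section 3 defines the losses. Section 4 presents the lower bounds and Section 5 the algorithms, and Section 6 compares them. The appendices contain the proofs.

## 2. Related Work

We group earlier work by losses, hardness results and techniques.

### 2.1 Averaging and Maximizing

Nguyen and Caruana (2008) train with the maximum candidate score, and Cour et al. (2011) with the mean. Bhattacharjee and Manwani (2020) define a notion of linear separability for each choice. They prove a mistake bound under average separability and leave the analysis of the max-loss open. The intermediate aggregates studied here are the ordered weighted averages of Yager (1988).

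If computation is ignored, polynomially many examples suffice for every loss in this paper whenever the ambiguity degree is bounded away from one (Liu and Dietterich, 2014). The obstacle we find is therefore computational.

### 2.2 Hardness of Learning from Weak Labels

Beygelzimer et al. (2019) show that it is NP-hard to find a linear classifier consistent with a given mixture of ordinary and complementary labels. Diakonikolas, Ma, Ren and Tzamos (2025) prove SQ lower bounds for multiclass linear classifiers under random label noise.

The closest result is Theorem E.2 of Diakonikolas, Iakovidis, Kane and Zarifis (2025). It gives an SQ lower bound of $d^{\Omega(L)}$ for learning from partial labels to error $1/(2L)$. Their inputs are Gaussian, which ours are not. Their candidate sets omit a single label, so the ambiguity degree tends to one. Our bounds hold at arbitrarily small positive ambiguity degree, exclude even low accuracy, and apply to data that nearly satisfy the condition under which CLPL succeeds.

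### 2.3 Techniques

Matching moments is a standard route to SQ lower bounds (Diakonikolas et al., 2017; Feldman et al., 2018). Our first construction follows the use of quadratic polynomials to isolate the atoms of a quadrature rule, as in Tiegel (2024). We obtain positive quadrature weights by duality, as in Mhaskar et al. (2001). Lemma 16 is a discrete form of Freud's (1971) inequality.

Our second construction starts from the known fact that a sum of $K$-wise uniform bits can have an atom of mass about $K^{-1/2}$ (Benjamini et al., 2012). Its square-root behavior resembles the threshold degree of the surjectivity function (Bun and Thaler, 2019). We need exact uniformity and exactly one zero block, and we do not use their results.

On the algorithmic side, Klivans and Servedio (2008) amplify margins with Chebyshev polynomials, and Renegar (2006) relaxes the positive orthant using elementary symmetric polynomials.

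## 3. Formulation

An example consists of an input $X$ in the Euclidean unit ball of $\mathbb R^d$, a hidden label $Y\in[L]=\{1,\dots,L\}$, and a candidate set $\mathbf Y\ni Y$ of size exactly $k\ge2$. The learner observes $(X,\mathbf Y)$. The ambiguity degree is

$$\varepsilon=\sup_{x,\;y,\;z\ne y}P(z\in\mathbf Y\mid X=x,Y=y).$$

It is always at least $(k-1)/(L-1)$. Scores are linear, $g_a(x)=\mathbf w_a\cdot x$, and $\psi(u)=\max(0,1-u)$ is the hinge loss. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

### 3.1 Losses Between the Mean and the Max

Fix weights $\omega_1\ge\dots\ge\omega_k\ge0$ with sum one. Let $g_{(1)}\ge\dots\ge g_{(k)}$ be the sorted scores of the labels in $\mathbf y$, and put

$$M_\omega(g,\mathbf y)=\sum_{j=1}^k\omega_jg_{(j)},\qquad 
\mathcal L^\omega_\psi(g,\mathbf y)=\psi\big(M_\omega(g,\mathbf y)\big)+\sum_{a\notin\mathbf y}\psi(-g_a).$$

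Uniform weights give CLPL, written $\mathcal L_\psi$, and $\omega=(1,0,\dots,0)$ gives the max-loss. In general, $\mathcal L_\psi^{max}\le\mathcal L_\psi^\omega\le\mathcal L_\psi$.

**Definition 1 (Balance number)** *The balance number $\rho$ of $\omega$ is the least $r$ such that $\omega_k+\omega_{k-1}+\dots+\omega_{k-r+1}\ge\omega_1$.*

For each $\rho\in[k]$, two weight vectors with balance number $\rho$ are of particular interest.

- The **trimmed mean** discards the $\rho-1$ lowest scores and averages the rest.
- The **tilted mean** counts the highest score $\rho$ times, so that $\omega\propto(\rho,1,\dots,1)$. It equals $\lambda\max+(1-\lambda)\,\mathrm{mean}$ with $\lambda=(\rho-1)/(k+\rho-1)$.

### 3.2 Separability

**Definition 2 (Separable distribution)** *A distribution is $(\omega,B)$-separable if there are weights with $\|\mathbf w_a\|\le B$ for all $a$ such that $\mathcal L_\psi^\omega(g(X),\mathbf Y)=0$ almost surely.*

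A guarantee like Proposition 8 of Cour et al. (2011), with $M_\omega$ in place of the mean, would promise vanishing error on these distributions. This remains true if the loss in the guarantee is multiplied by any factor. A lower bound for separable distributions therefore excludes all such guarantees.

**Lemma 3 (Scores of a separable distribution)** *If $\varepsilon<1$, the scores in Definition 2 almost surely satisfy $g_Y(X)\ge1$ and $g_z(X)\le-1$ for all $z\neq Y$.*

So the classes are separated one against all. The weights $\omega$ only limit how negative the wrong candidates can be, relative to the correct one.

### 3.3 Statistical Queries

An SQ algorithm (Kearns, 1998) adaptively submits functions $\chi(x,\mathbf y)\in[-1,1]$. For each it receives a number within $\tau\le1$ of $\mathbb E[\chi(X,\mathbf Y)]$. If it makes at most $q\geq1$ queries, its **cost** is $q/\tau$. The algorithm may be randomized, and its other computation is unrestricted.

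The output is either a classifier $h(x)$ or a disambiguation rule $h(x,\mathbf y)$, which also sees the candidates. In both cases its accuracy is the probability that it returns $Y$.

## 4. Lower Bounds

Our main result applies to every weight vector.

**Proposition 4 (Lower bound via the balance number)** *There are absolute constants $c,C>0$ with the following property. Let $\omega$ have balance number $\rho\ge C$, and let $L\ge24k$ and $d\ge L^{20}$. Put*

$$\kappa=c\rho\quad\text{if $\omega$ is a trimmed mean},\qquad \kappa=\frac{c\sqrt\rho}{\log^{3/2}\rho}\quad\text{otherwise}.$$

*For every SQ algorithm of cost at most $d^{\kappa}$, there are an $(\omega,d)$-separable distribution of ambiguity degree at most $12k/L$ and valid answers to the queries for which the expected accuracy is at most $C/\sqrt\rho$. If the algorithm outputs classifiers, the expected accuracy is also at most $5k/L$.*

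The ambiguity degree here is within a constant factor of its minimum. The first accuracy bound shows that seeing the candidates at prediction time does not remove the difficulty.

### 4.1 Hiding a Small Instance

A distribution on a Boolean cube is *$K$-wise uniform* if every $K$ coordinates are uniformly distributed. We build a small instance that looks uniform in this sense, and hide it among irrelevant bits.

**Definition 5 (Template)** *A $K$-template is a distribution of $(U,Y,\mathbf Y)$, with $U\in\{\pm1\}^{n_0}$, $n_0\le L^2$, $Y\in\mathbf Y$ and $|\mathbf Y|=k$, such that:*

1. *given $\mathbf Y$, the string $U$ is $K$-wise uniform;*
2. *there are polynomials $g_a$ of degree at most two, bounded by $L^6$ on the cube, with $\mathcal L^\omega_\psi(g(U),\mathbf Y)=0$ almost surely;*
3. *$P(z\in\mathbf Y\mid U,Y)\le12k/L$ for $z\ne Y$;*
4. *$P(Y=a)\le4k/L$ and $P(Y=a\mid\mathbf Y)\le C/\sqrt\rho$ for all $a$.*

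**Lemma 6 (From templates to lower bounds)** *If $L\ge24k$, $d\ge L^{20}$ and a $K$-template exists, then the conclusion of Proposition 4 holds with $\kappa=K/12$.*

### 4.2 Trimmed Means

When low scores are ignored, a single block of bits suffices. The label is the number of $-1$'s in the block. The candidates include the nodes of a random quadrature rule for the binomial distribution.

**Proposition 7 (Template for trimmed means)** *If $\omega$ is a trimmed mean with $\rho\ge C$ and $L\ge24k$, there is a $K$-template with $K\ge c\rho$.*

### 4.3 General Weights

In that template, the wrong scores add up to at least order $K^3$ times the correct score. It would therefore give only the exponent $\rho^{1/3}$ for the tilted mean.

To reach the square root, we give each label its own block of $m=O(K)$ bits. A label is correct when its block sums to zero, and its score is proportional to $2-G^2$, where $G$ is the block sum. With $s$ such candidates, the wrong scores typically total $O(sm)$ times the correct score. We therefore want $s$ to be nearly linear in $K$.

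Forcing one block to sum to zero changes the low moments. We cancel this change by an inclusion–exclusion formula on the other $s-1$ blocks. The formula has terms of both signs. The main step, Lemma 18, shows that it is nevertheless a small perturbation on low-degree polynomials once $s$ has order $K\log^3K$. It can then be realized by a bounded probability density, and this boundedness also controls the ambiguity degree.

**Proposition 8 (Template for all weights)** *If $\omega$ has balance number $\rho\ge C$ and $L\ge24k$, there is a $K$-template with $K\ge c\sqrt\rho/\log^{3/2}\rho$.*

## 5. Algorithms

We now show that the exponents in Proposition 4 are close to the best possible.

**Proposition 9 (Upper bounds)** *Let $\omega$ have balance number $\rho$, and take $t$ and $\kappa$ from any applicable row:*

| Weights | $t$ | $\kappa$ |
|---|---|---|
| any | $\min(2\rho-1,k)$ | $O(\rho)$ |
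| trimmed mean | $\rho$ | $O(\rho)$ |
| tilted mean | $2$ | $O(\sqrt\rho\log2\rho)$ |

*Given $B$, $\varepsilon<1/t$ and $\alpha>0$, an SQ algorithm of cost $(dLB)^{\kappa}\operatorname{poly}(1/\alpha,1/(1-t\varepsilon))$ returns a linear classifier of error at most $\alpha$ on every $(\omega,B)$-separable distribution of ambiguity degree at most $\varepsilon$.*

The algorithm can also be run on examples. Its sample size and running time then obey a bound of the same form, with a factor logarithmic in the inverse failure probability. Here we work over the reals and charge polynomial time for an eigendecomposition.

### 5.1 Certificates

CLPL relies on the sum of the candidate scores being positive. We replace that sum by a polynomial. Write $\gamma_a=g_a\mathbb 1(a\in\mathbf y)$.

**Definition 10 (Certificate)** *A $(t,D)$-certificate assigns to each $t$-element set $T\subseteq[L]$ a sum $\sigma_T(\gamma)$ of at most two squares of polynomials. Each of these polynomials has degree at most $D$, and the absolute values of its coefficients sum to at most $(4L)^D$. We require*

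$$\sum_{T\subseteq\mathbf y,\ |T|=t}\sigma_T(\gamma)\prod_{a\in T}(-g_a)\le-1\tag{1}$$

*whenever $M_\omega(g,\mathbf y)\ge1$ and all scores but one are at most $-1$.*

**Lemma 11 (Existence of certificates)** *Every $\omega$ has a $(\min(2\rho-1,k),0)$-certificate. The trimmed mean has a $(\rho,0)$-certificate. The tilted mean has a $(2,D)$-certificate with $D=2\lceil\sqrt\rho\ln4\rho\rceil$.*

### 5.2 A Convex Loss with Matrix-Valued Scores

Define the feature vector

$$\Phi(x,\mathbf y)=\big(1,\ \mathbb 1(1\in\mathbf y)x,\ \dots,\ \mathbb 1(L\in\mathbf y)x\big)^{\otimes D}.$$

To each $t$-element set $T$ we attach a symmetric matrix $\Psi_T(x)$, whose entries are linear functions of $x^{\otimes t}$. Put $n_T(x)=\max(0,-\lambda_{\min}(\Psi_T(x)))$ and $\Gamma=L^t(2L)^D$. The loss

$$\mathcal L^{lift}(\Psi;x,\mathbf y)=\psi\Big(-\sum_{T\subseteq\mathbf y}\Phi^\top\Psi_T(x)\Phi\Big)+\Gamma\sum_{T\cap\mathbf y=\emptyset}n_T(x)\tag{2}$$

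is convex in the parameters of $\Psi$. For $t=1$ and $D=0$, it is a variant of CLPL. The algorithm has two stages.

1. Minimize the expectation of (2). Let $T(x)$ maximize $n_T(x)$, with a fixed rule for ties.
2. Whenever $T(X)\cap\mathbf Y$ is a single label, treat it as the true label. Minimize the ordinary one-against-all hinge loss on these examples.

**Lemma 12 (Learning from a certificate)** *If $\omega$ has a $(t,D)$-certificate, the conclusion of Proposition 9 holds with this $t$ and with $\kappa=O(t+D)$.*

## 6. Comparative Summary

For $\varepsilon>0$, define the *exponent* $\kappa^*(\omega,\varepsilon)$ as the infimum of all $\kappa$ with the following property. For all $L,d,B$, some SQ algorithm of cost $O((dLB)^\kappa)$ returns a classifier with expected error at most $1/2$ on every $(\omega,B)$-separable distribution of ambiguity degree at most $\varepsilon$. The hidden constant may depend on $\omega$ and $\varepsilon$.

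**Corollary 13 (Cost of leaving the mean)** *For $\rho\ge C$, the exponent satisfies the following bounds.*

| Weights | Lower bound, any $\varepsilon>0$ | Upper bound | Upper bound requires |
|---|---|---|---|
| any | $c\sqrt\rho/\log^{3/2}\rho$ | $C\rho$ | $\varepsilon<1/(2\rho-1)$ |
| trimmed mean | $c\rho$ | $C\rho$ | $\varepsilon<1/\rho$ |
| tilted mean | $c\sqrt\rho/\log^{3/2}\rho$ | $C\sqrt\rho\log\rho$ | $\varepsilon<1/2$ |

*A family of weight vectors, of any lengths, has bounded exponents at some common $\varepsilon>0$ if and only if its balance numbers are bounded.*

The mixture $\lambda\max+(1-\lambda)\,\mathrm{mean}$ with $\lambda<1$ has balance number $\min(k,\lceil1+\lambda k/(1-\lambda)\rceil)$. As $k$ grows, its exponent therefore stays bounded exactly when $\lambda=O(1/k)$. Giving the maximum one percent of the weight already makes the exponent nearly $\sqrt k$. Discarding the lowest one percent of the scores makes it linear in $k$.

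## 7. Conclusion

Among averages of sorted scores with non-increasing weights, the mean is nearly as far as efficient SQ learning can go. A bounded number of scores may be discarded, or the top weight multiplied by a bounded factor, and no more.

Our lower bounds concern SQ algorithms only. Our upper bounds require zero loss and the stated limits on the ambiguity degree. We leave open whether those limits can be removed, and whether the logarithmic gap for the tilted mean can be closed.

## Appendix A. Inequalities for Low-Degree Polynomials

For $u\in\{\pm1\}^m$, let $\mathrm{wt}(u)$ be its number of $-1$'s, and let $G(u)=\sum_iu_i=m-2\,\mathrm{wt}(u)$. Put $b(j)=2^{-m}\binom mj$, with $b(j)=0$ for $j\notin[0,m]$. We write $e_j$ for the $j$th elementary symmetric polynomial.

**Fact 14 (Bonami's inequality; O'Donnell, 2014, Theorem 9.21)** *A real polynomial $p$ of degree at most $D$ satisfies $\|p\|_4\le3^{D/2}\|p\|_2$ under the uniform distribution on the cube.*

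This extends to complex $p$ by treating real and imaginary parts separately. It also holds under any $4D$-wise uniform distribution. Hölder's inequality then gives, for $q\ge2$ and any event $E$,

$$\|p\|_2\le3^D\|p\|_1,\qquad\|p\|_{q/(q-1)}\le9^{D/q}\|p\|_1,\qquad\mathbb E[|p|\mathbb 1_E]\le3^DP(E)^{1/2}\|p\|_1.\tag{3}$$

**Fact 15 (Hahn–Banach)** *Let $\pi$ be a nonnegative measure on a finite set. Suppose a linear functional $\Lambda$ on a space of real functions satisfies $|\Lambda(p)|\le\beta\int|p|\,d\pi$. Then $\Lambda(p)=\int\theta p\,d\pi$ for some function $\theta$ with $|\theta|\le\beta$.*

**Lemma 16 (Variation across weights)** *There is an absolute integer $C_0\ge2$ with the following property. Let $m$ be even, and let $p$ be a real symmetric polynomial on $\{\pm1\}^m$ of degree at most $D$, where $D\ge1$. Put $F(j)=\mathbb E[p(u)\mathbb 1(\mathrm{wt}(u)=j)]$ for uniform $u$. Then*

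$$\sum_{j\in\mathbb Z}|F(j+1)-F(j)|\le C_0\sqrt{D/m}\;\sum_j|F(j)|.$$

**Proof.** Normalize so that $\sum_j|F(j)|=\|p\|_1=1$, and put $\theta_0=14\sqrt{D/m}$. The left side is at most $2$, so we may assume $\theta_0\le1$. Shift indices by $m/2$, so that

$$\hat F(\theta)=\mathbb E\big[p\,e^{-i\theta G/2}\big]=\mathbb E\Big[p\prod_{l=1}^m\big(\cos\tfrac\theta2-iu_l\sin\tfrac\theta2\big)\Big].$$

The squared $L_2$ norm of the part of this product of degree at most $D+1$ equals $P(\mathrm{Bin}(m,\sin^2\frac\theta2)\le D+1)$. This is at most $2^{D+1}\exp(-\frac m2\sin^2\frac\theta2)$. Fact 14 and (3) give $\|p\|_2\le3^D$ and $\|pG/2\|_2\le3^{3D/2}\sqrt m$. By Cauchy–Schwarz, for $|\theta|\le\pi$,

$$\max\big(|\hat F(\theta)|,\ m^{-1/2}|\hat F'(\theta)|\big)\le11^De^{-m\theta^2/40}.$$

For $|\theta|\ge\theta_0$, the right side is at most $e^{-m\theta^2/80}$.

Cauchy–Schwarz with weights $1+j^2/\beta^2$, followed by Parseval's identity, shows that for a sequence $f$ and any $\beta\ge1$,

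$$\|f\|_1^2\le C\big(\beta\|\hat f\|_2^2+\beta^{-1}\|\hat f'\|_2^2\big).\tag{4}$$

Let $\zeta$ equal $1$ on $[-\theta_0,\theta_0]$, vanish outside $[-2\theta_0,2\theta_0]$, and be linear in between. The difference sequence of $F$ has transform

$$(e^{-i\theta}-1)\zeta\hat F+(e^{-i\theta}-1)(1-\zeta)\hat F.$$

The multiplier $(e^{-i\theta}-1)\zeta$ has size $O(\theta_0)$, derivative $O(1)$ and support of length $4\theta_0$. By (4) with $\beta=1/\theta_0$, its kernel has $\ell_1$ norm $O(\theta_0)$. The first term therefore contributes $O(\theta_0)$.

The second term is at most $|\theta|e^{-m\theta^2/80}$ in absolute value, and its derivative is at most $C(1+|\theta|\sqrt m)e^{-m\theta^2/80}$. Their squared $L_2$ norms are $O(m^{-3/2})$ and $O(m^{-1/2})$. By (4) with $\beta=\sqrt m$, the second term contributes $O(m^{-1/2})$. ■

**Lemma 17 (Biasing independent signs)** *Let $Q$ be a complex polynomial of degree at most $J$ in $n$ uniform signs $\xi_a$, where $J\ge1$. For every $z\in\mathbb C$,*

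$$\Big|\mathbb E\Big[Q\prod_a(1+z\xi_a)\Big]\Big|\le\exp\big(4|z|\sqrt{nJ}\big)\,\mathbb E|Q|.$$

**Proof.** Put $r=|z|\sqrt{nJ}$, and assume $r>0$.

Suppose $r\le J/2$, and take $q=J/r\geq2$. The bound $|1+z\xi|^2\le\exp(2\xi\operatorname{Re}z+|z|^2)$ gives $\|1+z\xi\|_q\le e^{q|z|^2}$. By Hölder's inequality and (3), the left side is at most $9^{J/q}e^{nq|z|^2}\mathbb E|Q|=(9e)^r\,\mathbb E|Q|$.

Suppose $r>J/2$. Only the part of the product of degree at most $J$ contributes. Its $L_2$ norm is at most

$$\sum_{j\le J}|z|^j\binom nj^{1/2}\le\sum_{j\le J}\frac{r^j}{j!}\le e^r.$$

By (3), the left side is at most $3^Je^r\,\mathbb E|Q|\le(9e)^r\,\mathbb E|Q|$. Finally, $9e<e^4$. ■

For the next lemma, let $\ell\ge1$ be an integer and set

$$K=2^{\ell-1},\qquad m=4C_0^2K,\qquad N=10^6C_0^2K\ell^3.\tag{5}$$

Let $\mu$ be uniform on the strings of odd weight in $\{\pm1\}^m$, and let $\nu$ be uniform on the strings with $G=0$. Since $4$ divides $m$, we have $|G|\ge2$ under $\mu$. Also, $\mu$ is $(m-1)$-wise uniform, so products of copies of $\mu$ are $4K$-wise uniform.

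**Lemma 18 (Small corrections)** *There is a real function $\varphi$ on $\{\pm1\}^m$ with the following properties.*

*(i) Every polynomial $p$ of degree at most $K$ satisfies $\mathbb E_\mu[(1+\varphi)p]=\mathbb E_\nu p$.*

*(ii) Every real polynomial $p$ of total degree at most $K$ in $N$ blocks satisfies, for $1\le j\le N$,*

$$\big|\mathbb E_{\mu^N}\big[p\cdot e_j(\varphi(u_1),\dots,\varphi(u_N))\big]\big|\le10^{-j}\binom Nj\mathbb E_{\mu^N}|p|.$$

**Proof.** *Step 1: decomposition by degree.* Let $p$ be a real polynomial on one block, of degree at most $D$, where $1\le D\le K$. We claim that

$$|\mathbb E_\nu p|\le3C_0\sqrt D\;\mathbb E_\mu|p|.\tag{6}$$

Symmetrizing $p$ preserves the left side and does not increase the right side, so assume $p$ is symmetric. Let $V$ be the left side of Lemma 16. By (5), $V\le\frac12\sum|F|$. The sums of $|F|$ over odd and even indices differ by at most $V$, so

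$$\mathbb E_\mu|p|=2\sum_{j\text{ odd}}|F(j)|\ge\tfrac12\sum_j|F(j)|.$$

Also, $|\mathbb E_\nu p|=|F(m/2)|/b(m/2)\le\sqrt{2m}\,V$. Lemma 16 now gives (6).

By Fact 15, for each $0\le i<\ell$ there is a function $R_i$ with $|R_i|\le3C_02^{i/2}$ such that $\mathbb E_\mu[R_ip]=\mathbb E_\nu p$ whenever $\deg p\le2^i$. Put $R_{-1}=1$, $\varphi_i=R_i-R_{i-1}$ and $\varphi=\sum_{i=0}^{\ell-1}\varphi_i$. Then (i) holds, and

$$|\varphi_i|\le c_i:=6C_02^{i/2},\qquad\mathbb E_\mu[\varphi_ip]=0\quad\text{if }\deg p\le2^{i-1}.\tag{7}$$

*Step 2: auxiliary signs.* Independently for each block $a$, draw a uniform level $i_a\in\{0,\dots,\ell-1\}$ and a uniform sign $\xi_a$. Then draw $u_a$ from the probability measure $(1+\xi_a\varphi_{i_a}/c_{i_a})\mu$. Averaging over levels and signs, one block at a time, gives

$$f(z):=\mathbb E_{\mu^N}\Big[p\prod_a(1+z\varphi(u_a))\Big]=\mathbb E\Big[p\prod_a(1+z\ell c_{i_a}\xi_a)\Big].$$

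Fix the levels, and let $N_i$ be the number of blocks at level $i$. Put $Q(\xi)=\mathbb E[p\mid\xi]$. The blocks still have joint law $\mu^N$ after averaging over the signs, so $\mathbb E|Q|\le\mathbb E_{\mu^N}|p|$.

By (7), a monomial of $p$ can produce a factor $\xi_a$ only if its degree in block $a$ exceeds $2^{i_a-1}$. Hence $Q$ has degree at most $J_i=2K/2^i$ in the signs of level $i$.

*Step 3: bounding the coefficients.* Apply Lemma 17 to the signs of one level at a time. Integrating out one level preserves the degree bounds in the others. The exponents add up to $|z|$ times

$$4\ell\sum_ic_i\sqrt{N_iJ_i}=24\sqrt2\,C_0\ell\sqrt K\sum_i\sqrt{N_i}\le34C_0\sqrt{K\ell^3N}=:V_0.$$

This bound does not depend on the levels, so $|f(z)|\le e^{V_0|z|}\mathbb E_{\mu^N}|p|$.

The expectation in (ii) is the coefficient of $z^j$ in $f$. Cauchy's estimate on the circle $|z|=j/V_0$ bounds it by $(eV_0/j)^j\mathbb E_{\mu^N}|p|$. Since $\binom Nj\ge(N/j)^j$ and $eV_0/N<1/10$, part (ii) follows. ■

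## Appendix B. Proofs

**Proof of Lemma 3.** Given $(X,Y)$, each $z\ne Y$ is absent from $\mathbf Y$ with positive probability. Since $g_z(X)$ depends only on $X$, zero loss forces $g_z(X)\le-1$. Since $M_\omega\ge1$, some score is at least $1$, and it must be $g_Y(X)$. ■

**Proof of Lemma 6 (From templates to lower bounds).** Put $n=\lfloor\sqrt d\rfloor-1$. Then $n\ge4L^8\ge4n_0^4$ and $n\ge d^{1/3}$.

For an injection $\pi:[n_0]\to[n]$, form $\tilde X\in\{\pm1\}^n$ by placing $U$ in the coordinates given by $\pi$ and independent uniform bits elsewhere. The input is

$$X=(1,\tilde X)^{\otimes2}/(n+1),$$

padded with zeros to dimension $d$. It has norm one and determines $\tilde X$. Call the resulting distribution $P_\pi$. Its ambiguity degree is at most $12k/L$.

Each quadratic score is linear in $X$. By Parseval's identity, its weight vector can be taken to have norm at most $(n+1)L^6\le d$. Thus $P_\pi$ is $(\omega,d)$-separable. Let $P_0$ have the same law of $(Y,\mathbf Y)$, with $\tilde X$ uniform and independent of them.

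Regard a query $\chi$ as a function of $\tilde X$, with Fourier coefficients $\hat\chi_{\mathbf y}$. Writing $U_T=\prod_{i\in T}U_i$, we have

$$\mathbb E_{P_\pi}\chi-\mathbb E_{P_0}\chi=\mathbb E_{\mathbf Y}\sum_{\emptyset\ne T\subseteq[n_0]}\mathbb E[U_T\mid\mathbf Y]\;\hat\chi_{\mathbf Y}(\pi(T)).\tag{8}$$

Choose $\pi$ uniformly at random. For $|T|=j$, Parseval's identity gives $\mathbb E_\pi|\hat\chi_{\mathbf y}(\pi(T))|\le\binom nj^{-1/2}$. So the sets of size $j$ contribute at most

$$\binom{n_0}j\binom nj^{-1/2}\le\big(n_0\sqrt{2/n}\big)^j\le n^{-j/4}$$

in expected absolute value. The terms with $j\le K$ vanish. Hence (8) has expected absolute value at most $2n^{-(K+1)/4}$.

Answer each query with its value under $P_0$ when that answer is valid, and with its true value otherwise. Fix the algorithm's random choices, and let $h_0$ be its output on the answers of $P_0$. We have $q/\tau\le d^{K/12}\le n^{K/4}$. By Markov's inequality and a union bound, the algorithm outputs $h_0$ except with probability $2n^{-1/4}$ over $\pi$.

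Now apply the same expansion to the indicator that $h_0$ is correct, conditioning on $(Y,\mathbf Y)$ and keeping all $j\ge1$. The average accuracy of $h_0$ under $P_\pi$ exceeds its accuracy under $P_0$ by at most $2n^{-1/4}$. Under $P_0$ the input is independent of the labels. Property 4 therefore bounds that accuracy by $C/\sqrt\rho$, and by $4k/L$ for a classifier.

Finally, $4n^{-1/4}\le1/L$. Average over the algorithm's random choices and fix a suitable $\pi$. ■

**Padding.** Both templates use a set $A$ of at most $\lceil L/2\rceil$ *active* labels, and first draw a set $S\subseteq A$ containing $Y$. We complete $S$ to $\mathbf Y$ with $k-|S|$ inactive labels, chosen uniformly and independently of everything else.

Each inactive label has constant score $-1$ and appears with probability at most $3k/L$. Together they contribute at least $-1$ to $M_\omega$. Wrong active labels will have scores below $-1$, so those in $S$ occupy the lowest $|S|-1$ positions. We also use $\omega_1\ge1/k$.

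**Proof of Proposition 7 (Template for trimmed means).** For a small absolute constant $c_1$, put

$$K=\lfloor c_1\rho\rfloor,\qquad v=\lfloor L/(2\rho)\rfloor,\qquad m=64C_0^2v^2K.$$

For large $\rho$, we have $K\ge1$ and $m\le L^2$. Identify the active labels with the $\rho v$ integers $j$ satisfying $-\rho v/2\le j-m/2<\rho v/2$. Divide them into $\rho$ intervals of length $v$. Let $S$ contain one uniform element of each interval, chosen independently.

*Quadrature.* Let $p$ be symmetric of degree at most $K$, with $\|p\|_1=1$, and define $F$ as in Lemma 16. Hoeffding's inequality gives

$$P(\mathrm{wt}(u)\notin A)\le2\exp\big(-\rho^2/(128C_0^2K)\big).$$

By (3), $\sum_{j\notin A}|F(j)|\le1/8$ if $c_1$ is small enough.

Fix $S$, and replace each $F(j)$ with $j\in A$ by its value at the element of $S$ in the same interval. By Lemma 16, the total absolute change is at most $vC_0\sqrt{K/m}=1/8$. Hence

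$$\Big|\mathbb Ep-v\sum_{j\in S}F(j)\Big|\le\frac14,\qquad v\sum_{j\in S}|F(j)|\ge\frac34.$$

By Fact 15, there are numbers $\theta_S(j)\in[2/3,4/3]$ such that

$$\mathbb Ep=v\sum_{j\in S}\theta_S(j)F(j)$$

for all symmetric $p$ of degree at most $K$. Taking $p=1$ shows that the numbers $vb(j)\theta_S(j)$, for $j\in S$, sum to one. Draw $Y\in S$ with these probabilities, and draw $U$ uniformly among the strings of weight $Y$.

*Uniformity.* Given $S$, the law of $U$ is invariant under permutations of the bits. It has the uniform expectation on every symmetric polynomial of degree at most $K$. It is therefore $K$-wise uniform.

*Scores.* Take $g_j(u)=2k\big(1-2(\mathrm{wt}(u)-j)^2\big)$, which is bounded by $L^6$. The correct score is $2k$, and the other active scores are at most $-2k$. The $\rho-1$ wrong labels in $S$ receive zero weight. Thus $M_\omega\ge2k\omega_1-1\ge1$, and the loss is zero.

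*Ambiguity.* Given $(U,Y)$, the law of $S$ is proportional to $\theta_S(Y)$ on the sets containing $Y$. It is at most twice the uniform law on those sets. So a wrong active label appears with probability at most $2/v\le8k/L$.

Finally, $P(Y=j)\le P(j\in S)=1/v\le4k/L$. Since $b(j)\le m^{-1/2}$, we also have $P(Y=j\mid S)\le4v/(3\sqrt m)\le C/\sqrt\rho$. ■

**Proof of Proposition 8 (Template for all weights).** Use the parameters (5), put $s=N+1$, and choose the largest $\ell$ for which

$$80ms\le\rho.\tag{9}$$

Since $ms=\Theta(K^2\ell^3)$, for large $\rho$ this gives $K\ge c\sqrt\rho/\log^{3/2}\rho$ and $s\ge c\sqrt\rho$. It also gives $s\le\rho/2\le k$ and $m\le L$.

Take $|A|=\lceil L/2\rceil$, and give each $a\in A$ a block $u_a\in\{\pm1\}^m$. There are at most $L^2$ bits in all. Write $G_a=G(u_a)$ and $\varphi_a=\varphi(u_a)$, with $\varphi$ from Lemma 18.

*The correcting density.* Fix an $s$-element set $S\subseteq A$ and a label $y\in S$. In this step, expectations are under $\mu^{A\setminus\{y\}}$. Define

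$$W_{S,y}=\sum_{j=0}^N(-1)^j\binom Nj^{-1}e_j\big(\varphi_z:z\in S\setminus\{y\}\big).$$

Let $p$ have degree at most $K$. Integrating out the blocks outside $S$ increases neither its degree nor its $L_1$ norm. Summing Lemma 18(ii) over $j$ therefore gives

$$\big|\mathbb E[pW_{S,y}]-\mathbb Ep\big|\le\tfrac19\,\mathbb E|p|.\tag{10}$$

Let $E=E_{S,y}$ be the event that both of the following hold:

$$\sum_{z\in A\setminus\{y\}}G_z^2\le20m(|A|-1),\qquad\sum_{z\in S\setminus\{y\}}G_z^2\le40mN.\tag{11}$$

For uniform bits, the sub-Gaussian bound gives $\mathbb Ee^{G^2/(4m)}\le\sqrt2$. Under $\mu$ this expectation is at most $2\sqrt2<e^2$. Markov's inequality then gives $P(E^c)\le2e^{-3N}$. By (3), $\mathbb E[|p|\mathbb 1_{E^c}]\le\frac1{10}\mathbb E|p|$. Combining this with (10),

$$\big|\mathbb E[pW_{S,y}]-\mathbb E[p\mathbb 1_E]\big|\le\big(\tfrac19+\tfrac1{10}\big)\tfrac{10}9\,\mathbb E[|p|\mathbb 1_E]\le\tfrac12\,\mathbb E[|p|\mathbb 1_E].$$

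By Fact 15, there is a function $f_{S,y}$ that vanishes outside $E$, takes values in $[1/2,3/2]$ on $E$, and satisfies

$$\mathbb E[pf_{S,y}]=\mathbb E[pW_{S,y}]\qquad\text{whenever }\deg p\le K.\tag{12}$$

Lemma 18(i) gives $\mathbb E_\mu\varphi=0$, so $\mathbb EW_{S,y}=1$. Thus $f_{S,y}$ is a probability density.

*The template.* Draw $S$ uniformly among the $s$-element subsets of $A$, and draw $Y$ uniformly from $S$. Draw block $Y$ from $\nu$. Independently, draw the other blocks from $f_{S,Y}\,\mu^{A\setminus\{Y\}}$. Then $P(Y=a)\le2/L$ and $P(Y=a\mid S)\le1/s$, which proves Property 4.

*Uniformity.* Let $p$ be a monomial of degree at most $K$. It factors over the blocks, so Lemma 18(i) and (12) give

$$\mathbb E[p(U)\mid S]=\mathbb E_{\mu^A}\Big[p\cdot\frac1s\sum_{y\in S}(1+\varphi_y)W_{S,y}\Big].$$

Write $e_j$ for $e_j(\varphi_a:a\in S)$, and $e_j^{-y}$ for the same polynomial with $\varphi_y$ omitted. Then

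$$\sum_ye_j^{-y}=(s-j)e_j,\qquad\sum_y\varphi_ye_{j-1}^{-y}=je_j.$$

For $1\le j<s$, we have $(s-j)/\binom{s-1}j=j/\binom{s-1}{j-1}$. All intermediate terms therefore cancel, leaving

$$\frac1s\sum_{y\in S}(1+\varphi_y)W_{S,y}=1+(-1)^{s-1}\prod_{a\in S}\varphi_a.$$

Since $s>K$, the monomial $p$ misses some block of $S$. The last product thus contributes zero, and $\mathbb E[p(U)\mid S]=\mathbb E_{\mu^A}p$. This is the uniform expectation of $p$.

*Scores.* Take $g_a=2k(2-G_a^2)$ for $a\in A$, which is bounded by $L^6$. The correct score is $4k$. Every other active label has $-2kG_z^2\le g_z\le-4k$. The wrong labels in $S$ receive weights at most $\omega_{k-s+2}$.

The lowest $\rho-1$ weights sum to less than $\omega_1$. At least $\rho-s+1\ge\rho/2$ of them are at least $\omega_{k-s+2}$. Hence $\omega_{k-s+2}\le2\omega_1/\rho$. By (9) and (11),

$$M_\omega\ge4k\omega_1-\frac{2\omega_1}\rho\cdot2k\cdot40ms-1\ge2k\omega_1-1\ge1.$$

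So the loss is zero.

*Ambiguity.* Fix a pair $(u,y)$ of positive probability. It satisfies the first inequality in (11). By Markov's inequality, at least half of the sets $S\ni y$ then satisfy the second. So the average of $f_{S,y}(u)$ over these sets is at least $1/4$, while each value is at most $3/2$.

Given $(u,y)$, the law of $S$ is proportional to $f_{S,y}(u)$. It is therefore at most six times the uniform law on the sets containing $y$. A wrong active label appears with probability at most $6(s-1)/(|A|-1)\le12k/L$. ■

**Proof of Proposition 4 (Lower bound via the balance number).** Apply Lemma 6 to the templates of Propositions 7 and 8. ■

**Proof of Lemma 11 (Existence of certificates).** Let $y$ be the label with positive score, so that $g_y\ge1$. For the other $k-1$ candidates, write $\delta_z=-g_z\ge1$.

*General weights.* Take $\sigma_T=1$. The left side of (1) is

$$e_t(\delta)-g_ye_{t-1}(\delta).$$

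If $t=k$, the first term vanishes and (1) follows. Otherwise $t=2\rho-1<k$. Let $\Delta$ be the sum of the $\delta_z$ after the $\rho-1$ largest are removed. The remaining ones receive weights at least $\omega_{k-\rho+1}\ge\omega_1/\rho$. Thus

$$1\le M_\omega\le\omega_1(g_y-\Delta/\rho),$$

which gives $\Delta\le\rho(g_y-1)$.

Every set of $t$ wrong candidates contains at least $\rho$ that were not removed. Hence $\rho\,e_t(\delta)\le\Delta\,e_{t-1}(\delta)$. The left side of (1) is therefore at most $-e_{t-1}(\delta)\le-1$.

*Trimmed mean.* Take $t=\rho$ and $\sigma_T=1$. The case $t=k$ was covered above. Otherwise the remaining weights all equal $\omega_1$, so $\Delta\le g_y-1$. Every set of $\rho$ wrong candidates contains one that was not removed. So $e_t(\delta)\le\Delta\,e_{t-1}(\delta)$, and (1) follows as before.

*Tilted mean.* Now let $\Delta=\sum_z\delta_z$ be the full sum. Then $1\le\Delta\le\rho g_y$. Let $\mathcal T_J$ be the Chebyshev polynomial of degree $J=\lceil\sqrt\rho\ln4\rho\rceil$, and define

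$$\Sigma=\sum_a\gamma_a=g_y-\Delta,\qquad H=1+\Sigma^2,\qquad\eta_a=\gamma_a(\gamma_a-\Sigma),$$

$$Q_a=H^J\,\mathcal T_J(1+2\eta_a/H),\qquad\sigma_{\{a,b\}}=Q_a^2+Q_b^2.$$

Each $Q_a$ is a polynomial of degree at most $2J$. The absolute values of its coefficients sum to at most $3^J(4L^2)^J\le(4L)^{2J}$. The left side of (1) equals $-\sum_{a\in\mathbf y}\eta_aQ_a^2$. Moreover,

$$\eta_y=g_y\Delta\ge1,\qquad\eta_z=\delta_z(\delta_z+g_y-\Delta)\ge-\delta_z\Delta,\qquad\eta_z\ge-\Sigma^2/4.$$

If $\Delta\le g_y$, every $\eta_z$ is nonnegative and $Q_y\ge1$, which proves (1).

If $\Delta>g_y$, then $|\Sigma|\le\Delta-1$, so $H\le\Delta^2$ and $\eta_y/H\ge1/\rho$. It follows that

$$Q_y\ge H^J\cdot\tfrac12(1+2/\sqrt\rho)^J\ge2\rho H^J.$$

When $\eta_z<0$, the argument of $\mathcal T_J$ lies in $[1/2,1]$, so $|Q_z|\le H^J$. These terms total at least $-\Delta^2H^{2J}\ge-\rho\eta_yH^{2J}$. Consequently,

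$$\sum_{a\in\mathbf y}\eta_aQ_a^2\ge(4\rho^2-\rho)\eta_yH^{2J}\ge1.\qquad■$$

**Proof of Lemma 12 (Learning from a certificate).** *A zero-loss solution.* For the separating scores, each monomial in $\gamma$ of degree at most $D$ is a linear function of $\Phi$, with coefficient norm at most $B^D$. Hence $\sigma_T(\gamma)=\Phi^\top A_T\Phi$ for a fixed positive semidefinite matrix $A_T$. Put

$$\Psi_T^*(x)=A_T\prod_{a\in T}(-\mathbf w_a\cdot x).$$

Lemma 3 and (1) show that the first term of (2) vanishes. If $T\cap\mathbf Y=\emptyset$, the product is positive, so the second term vanishes too. The number of parameters, their norm and the Lipschitz constant of (2) are all at most $(dLB)^{O(t+D)}$.

*First stage.* Fix any $\Psi$, and condition on $(X,Y)$. Suppose $\Gamma n_{T(X)}(X)\le1/2$. There are at most $L^t$ sets $T$, and $\|\Phi\|^2\le(2L)^D$. The first term of (2) is therefore at least $1/2$.

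Suppose instead that $\Gamma n_{T(X)}(X)>1/2$ and $Y\notin T(X)$. With probability at least $1-t\varepsilon$, the set $T(X)$ misses $\mathbf Y$, and then the second term exceeds $1/2$. Combining the two cases,

$$\beta:=P(Y\notin T(X))\le\frac{2\,\mathbb E\mathcal L^{lift}}{1-t\varepsilon}.\tag{13}$$

*Second stage.* Define $\mathcal L'=\psi(g_a(X))+\sum_{z\ne a}\psi(-g_z(X))$ when $T(X)\cap\mathbf Y=\{a\}$, and $\mathcal L'=0$ otherwise. By Lemma 3, the separating scores have $\mathbb E\mathcal L'\le\beta L(1+B)$.

If $Y\in T(X)$, the intersection equals $\{Y\}$ with conditional probability at least $1-t\varepsilon$. In that case a wrong prediction has $\mathcal L'\ge1$. Every linear classifier thus has error at most

$$\beta+\frac{\mathbb E\mathcal L'}{1-t\varepsilon}.\tag{14}$$

*Optimization.* Both stages minimize the expectation of a convex loss with Lipschitz constant $\Lambda$, over a convex set within distance $R$ of the origin. Use one query per coordinate to estimate the expected subgradient, with total Euclidean error at most $\zeta$. After $J$ steps of projected subgradient descent, the average iterate has excess loss at most

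$$R(\Lambda+\zeta)/\sqrt J+2R\zeta.$$

This is the standard analysis; see Feldman et al. (2017). Run the first stage to excess loss $c\alpha(1-t\varepsilon)^2/(LB)$, and the second to $c\alpha(1-t\varepsilon)$. Equations (13) and (14) then give error at most $\alpha$, at the stated cost. With examples, each query is answered by a fresh sample average, using Hoeffding's inequality. ■

**Proof of Proposition 9 (Upper bounds).** Combine Lemmas 11 and 12. ■

**Proof of Corollary 13 (Cost of leaving the mean).** The upper bounds follow from Proposition 9. For the lower bounds, we may assume $\varepsilon\le1$. Fix $L=\lceil24k/\varepsilon\rceil$, and let $B=d$ tend to infinity. Then $dLB=O(d^2)$, while Proposition 4 excludes error $1/2$ at cost $d^\kappa$. Hence $\kappa^*\ge\kappa/2$.

If the balance numbers in a family are at most $\rho_0$, Proposition 9 bounds all its exponents at $\varepsilon=1/(4\rho_0)$. If they are unbounded, the general lower bound makes the exponents unbounded at every $\varepsilon>0$. ■
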